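# Computational-Statistical Tradeoffs over a Nonempty Null Base: The Square-Root Barrier Is a Critical Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of a weak pattern of edges added at a random location to a known ferromagnetic Ising model, called the null base. For an arbitrary base at any temperature, we show that only two numbers matter: the mean $a$ and the variance $b$ of its squared magnetization. Let the pattern have $N$ edges of strength $\theta$, maximum degree $\Delta$ and maximum density $\rho$. Up to logarithmic factors, the sample complexity is $\theta^{-2}/(\rho+a\Delta^2+bN^2)$ without computational limits, and $\theta^{-2}/(1+a\Delta^2+bN^2)$ in the oracle computational model. The lower bounds assume nothing about the base, and the upper bounds assume only that its correlations stay away from one. The largest computational-statistical gap over a base is therefore $a^{-1/2}$. The barrier $d^{1/2}$ for clique detection becomes $d^{1/4}$ over the critical Curie–Weiss model and $d^{1/16}$ over the critical square lattice, and it disappears in an ordered phase. For cliques over these critical bases and polynomially small $\theta$, we also derive the computational lower bound from the planted clique conjecture.

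## 1. Introduction

Graphical models describe the dependence among $d$ variables by a graph, and a basic inference task is to decide whether a given structure is present in that graph. Jin, Wang and Lu (2020) studied the computational cost of this task in ferromagnetic Ising models. Their alternatives arise by adding edges to a graph called the *null base*. They prove a lower bound in terms of the *vertex overlap ratio*, which measures how rarely two candidate structures share vertices. For cliques on $s\ll\sqrt d$ vertices, it shows that efficient algorithms cannot do much better than examining one pair of spins at a time.

Their definition allows any null base, but their theorem takes it to be empty. We ask what happens when it is not. The variables are then already dependent under the null hypothesis, so two structures with no common vertex can leave correlated traces in the data. The vertex overlap ratio does not depend on the base and cannot see this effect. We determine its size for every ferromagnetic base and every pattern.

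**Related work:** For the empty base and $s\ll\sqrt d$, Cao, Neykov and Liu (2018) showed that arboricity determines the statistical threshold at high temperature. They also proved computational lower bounds, and left the regime $s\gg\sqrt d$ open. For Erdős–Rényi graphs, Elimelech and Huleihel (2025) identified edge count, maximum degree and maximum density as the parameters that govern the detection of an arbitrary subgraph. With an empty base, our formulas take the same form as theirs. Choi, Patil and Rinaldo (2026) treat several graph families in Gaussian noise. All of these works have a product measure as the null.

Dependent Ising backgrounds have been studied for the detection of sparse external fields (Mukherjee et al., 2018; Deb et al., 2020; Bhattacharya et al., 2021). That literature discovered that criticality can lower statistical thresholds. Neykov and Liu (2017) and Gangrade et al. (2020) give information bounds for testing edges over worst-case graphs. We know of no earlier characterization of either threshold for edges planted over a general given ferromagnet.

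**Contributions:** (1) We find the statistical and the oracle sample complexity, up to logarithmic factors, for every weakly coupled pattern on at most $d/2$ vertices. The base needs no symmetry, degree bound or decay of correlations. The main step is Lemma A.3, which replaces vertex overlap by a covariance under the base. (2) We show that the largest gap is the reciprocal of the root mean square magnetization. At a phase transition, the exponent of the clique barrier is thus a critical exponent of the base. (3) We give a reduction from planted clique, so that for polynomially small $\theta$ the new barriers apply to all polynomial-time tests.

**Notation:** We write $[d]=\{1,\dots,d\}$ and $u\wedge v=\min(u,v)$. We write $f\asymp g$ when $f/g$ is bounded above and below by positive constants. The constants $c,C$ may change between lines, but never depend on $d$, $n$, $\theta$, the base or the pattern. All statements are for sufficiently large $d$. Matrix norms are operator norms.

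## 2. Background

### 2.1. Ferromagnetic null base

The base is a known distribution on $\{\pm1\}^d$,
$$\mathbb P_0(\sigma)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big),\qquad J_{ij}\ge0 .$$
Its couplings are otherwise arbitrary. In particular, they need not equal the strength of the planted edges. Put
$$C_{ij}=\mathbb E_0\sigma_i\sigma_j,\qquad m=\frac1d\sum_i\sigma_i,\qquad a=\mathbb E_0m^2,\qquad b=\operatorname{Var}_0(m^2).$$
Thus $ad$ is the susceptibility of the base. We always have $a\ge1/d$ and $b\le2a^2$ (Appendix A.1).

For the upper bounds only, we assume that for a fixed $\delta>0$,
$$C_{ij}\le1-\delta\quad\text{for all } i\ne j. \tag{1}$$
This holds at every temperature when $\max_i\sum_jJ_{ij}$ is bounded. Indeed, given all the other spins, each spin then takes either value with probability bounded below.

### 2.2. Oracle computational model

We use the statistical query model of Wang et al. (2015), in the form adopted by Jin et al. (2020).

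**Definition 2.1.** An algorithm makes $T$ adaptive queries from a finite set $\mathcal Q$ of functions $q:\{\pm1\}^d\to[-M,M]$. Let $\xi\in(0,1/4)$ and $\ell=\log(|\mathcal Q|/\xi)$. With probability at least $1-2\xi$, every answer $Z_q$ of the oracle satisfies
$$|Z_q-\mathbb Eq|\le\tau_q:=\max\Big\{\frac{2M\ell}{3n},\ \sqrt{\frac{2\ell\operatorname{Var}q}{n}}\Big\}.$$
The mean and variance are those of the true distribution.

By Bernstein's inequality, the means of $n$ independent samples satisfy this guarantee with $2\tau_q$ in place of $\tau_q$. Our tests tolerate this factor, so they also apply to samples.

### 2.3. Combinatorial structure inference

A *pattern* is a graph $H=([s],E)$ without isolated vertices, where $2\le s\le d/2$. It has $N=|E|$ edges, maximum degree $\Delta$, and maximum density
$$\rho=\max_{\varnothing\ne U\subseteq[s]}\frac{|E(H[U])|}{|U|}\in[1/2,\Delta/2].$$
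For an injection $x:[s]\to[d]$, let
$$Q_x=\sum_{uv\in E}\sigma_{x_u}\sigma_{x_v},\qquad L_x=\frac{d\mathbb P_x}{d\mathbb P_0}=\frac{e^{\theta Q_x}}{\mathbb E_0e^{\theta Q_x}}.$$
So $\mathbb P_x$ adds $\theta>0$ to the couplings along a copy of $H$.

We test $\mathbb P_0$ against $\mathbb P_x$ for a uniformly random $x$. A test $\psi$ based on $n$ samples, or on the oracle, has risk
$$\mathcal R(\psi)=\mathbb P_0(\psi=1)+\operatorname{avg}_x\mathbb P_x(\psi=0).$$
Our lower bounds therefore also apply to the minimax risk. Our upper bounds concern the random location.

We work in the weak-coupling regime
$$\theta\le\frac{\kappa}{s(1+as)\log^2d}, \tag{2}$$
where $\kappa$ is a sufficiently small constant. When $as\le1$, this is the condition $\theta\le1/(4s)$ of Jin et al. up to logarithmic factors.

## 3. Main Results

Define
$$\Lambda_{\rm comp}=1+a\Delta^2+bN^2,\qquad \Lambda_{\rm stat}=\rho+a\Delta^2+bN^2 .$$
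We show that the two thresholds lie at $n\theta^2\Lambda_{\rm comp}\approx1$ and $n\theta^2\Lambda_{\rm stat}\approx1$. The term $a\Delta^2$ appears because the magnetization of the base acts on each planted vertex as a field. The term $bN^2$ appears because the planted edges in turn bias the magnetization.

### 3.1. Computational Lower Bounds

**Theorem 3.1.** *For every $\eta>0$ there is $\kappa>0$ with the following property. Take any base and any pattern, and suppose that (2) holds and*
$$n\theta^2\Lambda_{\rm comp}\le\kappa/\log^4d .$$
*Then for every algorithm making $T\le d^\eta$ queries, there is an oracle under which its risk is at least $1-1/d$.*

*Proof of Theorem 3.1.* See Appendix A. □

The next result concerns unrestricted polynomial-time tests. We use the planted clique conjecture in the following form. For fixed $\alpha'<1/2$ and $s\le r^{\alpha'}$, polynomial-size randomized circuits have risk $1-o(1)$ when testing $G(r,1/2)$ against $G(r,1/2)$ with a uniformly planted $s$-clique.

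Let $\bar a=\max_i\mathbb E_0[\sigma_im]$. This equals $a$ when the base is vertex-transitive.

**Theorem 3.2.** *Assume the planted clique conjecture. There is an absolute constant $C_0$ such that the following holds for any sequence of bases. Fix $\alpha\in(0,1/2)$ and $\epsilon_0>0$, and let $H$ be the clique on $s=\lceil d^\alpha\rceil$ vertices. If $d^{C_0}\le n\le d^{O(1)}$ and*
$$n\theta^2(1+\bar as^2)^2\le d^{-\epsilon_0},$$
*then every polynomial-time test based on $n$ samples has risk at least $1-o(1)$.*

*Proof of Theorem 3.2.* See Appendix B. □

If $\bar a\asymp a$ and $b\asymp a^2$, then $(1+\bar as^2)^2\asymp\Lambda_{\rm comp}$. Both conditions hold for the critical bases of Corollary 3.2.

### 3.2. Computational Upper Bounds

Write $\hat q$ for the function $q$ clipped to $[-1,1]$. Given a list of functions $q$, we query each $\hat q$ and use the test
$$\psi=\mathbb I\big[Z_{\hat q}-\mathbb E_0\hat q>2\tau^0_{\hat q}\ \text{ for some } q\big]. \tag{3}$$
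Here $\tau^0$ is the tolerance under $\mathbb P_0$ with $M=1$. The efficient test uses the list
$$\theta\sigma_i\sigma_j\ \ (i<j),\qquad \theta\Delta\,\sigma_im\ \ (i\in[d]),\qquad\theta Nm^2, \tag{4}$$
which has at most $d^2$ members.

**Theorem 3.3.** *Assume (1) and (2). There is $C=C(\delta,\xi)$ such that, if $n\theta^2\Lambda_{\rm comp}\ge C\log d$, then the test (3) with the list (4) has risk at most $5\xi$ for every oracle.*

*Proof of Theorem 3.3.* See Appendix C. □

### 3.3. Information Upper Bounds

Without a computational budget, we can also scan over all copies of the densest subgraph of $H$.

**Theorem 3.4.** *Assume (1) and (2). There is $C=C(\delta,\xi)$ such that, if $n\theta^2\Lambda_{\rm stat}\ge C\log d$, then some test based on $n$ samples has risk at most $5\xi$.*

*Proof of Theorem 3.4.* See Appendix C. □

### 3.4. Information Lower Bounds

**Theorem 3.5.** *Take any bases and patterns satisfying (2). If $n\theta^2\Lambda_{\rm stat}\log^4d\to0$, then every test based on $n$ samples has risk at least $1-o(1)$.*

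*Proof of Theorem 3.5.* See Appendix D. □

### 3.5. The Size of the Gap

Under (1) and (2), these theorems show that the oracle sample complexity exceeds the statistical one by the factor $\Lambda_{\rm stat}/\Lambda_{\rm comp}$, up to powers of $\log d$. We call this factor the *gap*.

**Corollary 3.1 (Largest Gap).** *Over a given base, the maximum of the gap over all patterns is of order $a^{-1/2}$. In particular, if $a\asymp1$, then every pattern has a bounded gap.*

*Proof of Corollary 3.1.* Since $\rho\le\Delta/2$, the gap is at most
$$1+\frac{\Delta}{2(1+a\Delta^2)}\le1+\frac1{4\sqrt a}.$$
For the clique with $s=\lceil a^{-1/2}\rceil+1$, the bound $b\le2a^2$ gives $\Lambda_{\rm comp}=O(1)$, while $\Lambda_{\rm stat}\ge(s-1)/2$. □

**Corollary 3.2 (Cliques and Nearest Neighbor Graphs).** *Let $H$ be the $s$-clique, or the graph that joins the vertices of an $s$-cycle at distance at most $s/4$. Then*
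$$\Lambda_{\rm comp}\asymp1+as^2+bs^4,\qquad\Lambda_{\rm stat}\asymp s+as^2+bs^4 .$$
*The gap is of order $s$ up to the barrier $s\asymp a^{-1/2}$. It then shrinks, and it closes at $s\asymp a^{-1}\wedge b^{-1/3}$. In particular, we have the following orders.*

| Base | $a$ | $b$ | Barrier | Gap closes |
|---|---|---|---|---|
| Empty | $d^{-1}$ | $d^{-2}$ | $d^{1/2}$ | $d^{2/3}$ |
| Critical Curie–Weiss, $J_{ij}=1/d$ | $d^{-1/2}$ | $d^{-1}$ | $d^{1/4}$ | $d^{1/3}$ |
| Critical $\sqrt d\times\sqrt d$ grid, free boundary | $d^{-1/8}$ | $d^{-1/4}$ | $d^{1/16}$ | $d^{1/12}$ |

*All three bases satisfy (1) and $\bar a\asymp a$.*

*Proof of Corollary 3.2.* Both patterns have $\rho\asymp\Delta\asymp s$ and $N\asymp s^2$. Together with $b\le2a^2$, this gives the general claims. The first row is a direct computation.

In the second row, $c_dm$ converges in law to a variable with a density when $c_d=d^{1/4}$ (Ellis and Newman, 1978). In the third row the same holds with $c_d=d^{1/16}$ (Camia et al., 2015; 2016, Theorem 1.3).

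Since $\mathbb E_0m^4\le3a^2$, the Paley–Zygmund inequality gives $\mathbb P_0(m^2\ge a/2)\ge1/12$. Tightness then forces $a=O(c_d^{-2})$, and hence $b=O(c_d^{-4})$. The matching lower bounds hold because the mean and variance of a nonnegative variable are lower semicontinuous under convergence in law.

Condition (1) holds because the weighted degrees are bounded. The first two bases are transitive, so $\bar a=a$. For the grid, let $\bar a_k$ and $a_k$ refer to side length $k$. Any given site of the $k$-grid can be translated onto a constant fraction of the sites of the $4k$-grid, with the small grid staying inside the large one. Correlations increase with the couplings, so $a_k\le\bar a_k\le Ca_{4k}\asymp a_k$. □

**Corollary 3.3 (Perfect Matching).** *If $H$ is a perfect matching on $s$ vertices, then $\Lambda_{\rm comp}\asymp\Lambda_{\rm stat}\asymp1+bs^2$. So no base creates a gap for this pattern.*

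*Proof of Corollary 3.3.* Substitute $\rho=1/2$, $\Delta=1$ and $N=s/2$. □

## 4. Conclusion

A ferromagnetic null base affects the detection of weak patterns only through the mean and variance of its squared magnetization. The exponent $1/2$ suggested by vertex overlaps is the central limit exponent of that magnetization. It changes when the base becomes critical.

Our thresholds leave logarithmic factors undetermined, and the planted clique reduction needs $n\ge d^{C_0}$. It would also be interesting to treat patterns in worst-case position, and bases with couplings of both signs. The positivity used throughout our proofs fails for such bases.

## A. Proof of Theorem 3.1

### A.1. Classical facts

We use five facts about zero-field ferromagnets.

- **(F1)** Polynomials in the spins with nonnegative coefficients have nonnegative means and covariances. These are Griffiths' inequalities (Kelly and Sherman, 1968).
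- **(F2)** $\operatorname{Cov}_0(\sigma_i\sigma_j,\sigma_k\sigma_l)\le C_{ik}C_{jl}+C_{il}C_{jk}$ (Lebowitz, 1974). Averaging over the indices gives $b\le2a^2$.
- **(F3)** If $S$ is a nonnegative linear combination of spins, then $\mathbb Ee^{zS}\le e^{z^2\mathbb ES^2/2}$ for real $z$ (Newman, 1975). Integrating over a Gaussian $z$ gives $\mathbb Ee^{\lambda S^2}\le(1-2\lambda\mathbb ES^2)^{-1/2}$ for $0\le2\lambda\mathbb ES^2<1$.
- **(F4)** The spins can be coupled with a random edge set $\omega$ so that, given $\omega$, its connected components (clusters) receive independent uniform signs. Increasing functions of $\omega$ have nonnegative covariance. These are the Edwards–Sokal coupling and the FKG inequality (Grimmett, 2006).
- **(F5)** If the coupling matrix is $A$, then the correlation of two distinct spins $c,c'$ is at most $\sum_{k\ge1}(A^k)_{cc'}$ (Fisher, 1967).

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb P_0)$. Define
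$$\phi_{ij}=\sigma_i\sigma_j-C_{ij},\qquad\phi_i=\operatorname{avg}_j\phi_{ij}=\sigma_im-\mathbb E_0\sigma_im,\qquad\phi_*=\operatorname{avg}_i\phi_i=m^2-a.$$
Their norms are at most $1$, $\sqrt a$ and $\sqrt b$, respectively. Let $\mathcal K$ be the cone of nonnegative combinations of the $\phi_{ij}$. By (F1), any two members of $\mathcal K$ have a nonnegative inner product.

### A.2. Typical locations

Set $t=(\eta+8)\log d$. In Appendices B–D we take $\eta=0$. We reveal $x_1,\dots,x_s$ in order. Since $s\le d/2$, the conditional law of each $x_v$ is at most twice the uniform law on $[d]$.

**Lemma A.1.** *Let $Y_v\in[0,B]$ be adapted, and let $Y=\sum_vY_v$. Suppose that $\sum_v\mathbb E[Y_v\mid\text{past}]\le\bar Y$ for a random variable $\bar Y$. Then $\mathbb Ee^{\lambda(Y-2\bar Y)}\le1$ for $0\le\lambda\le1/B$. In particular, $Y\le2\bar Y+Bt$ with probability at least $1-e^{-t}$.*

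*Proof.* We have $e^y\le1+2y$ on $[0,1]$. So the partial products of $\exp(\lambda Y_v-2\lambda\mathbb E[Y_v\mid\text{past}])$ form a supermartingale. The last claim is Markov's inequality with $\lambda=1/B$. □

The next lemma is a quadratic upper-tail bound in the style of Kim and Vu (2000).

**Lemma A.2.** *Let $w_{uv}\in[0,2]$ be weights on the pairs of $[s]$, with row sums $w_u$. Let $g:[d]^2\to[0,B]$ be symmetric, and put $g_1(i)=\operatorname{avg}_jg(i,j)$ and $g_0=\operatorname{avg}_ig_1(i)$. With probability at least $1-d^2e^{-t}$,*
$$\sum_{u<v}w_{uv}g(x_u,x_v)\le8\sum_uw_ug_1(x_u)+2Bt^2\le32g_0\sum_uw_u+8t\max_uw_u\max_ig_1(i)+2Bt^2 .$$

*Proof.* We apply Lemma A.1 a total of $sd+2\le d^2$ times. First, for every $v$ and $i$,
$$\sum_{u<v}w_{uv}g(x_u,i)\le4w_vg_1(i)+2Bt,$$
where the sum is over $u$. Let $Y_v$ be this sum at $i=x_v$. Then $Y_v\le4w_vg_1(x_v)+(Y_v\wedge2Bt)$.

Second, the conditional means of the $Y_v$ add up to at most $2\sum_uw_ug_1(x_u)$. Hence
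$$\sum_v(Y_v\wedge2Bt)\le4\sum_uw_ug_1(x_u)+2Bt^2 .$$
This proves the first inequality. Applying Lemma A.1 to $\sum_uw_ug_1(x_u)$ proves the second. □

Paths in $H$ create correlations between nonadjacent vertices. We absorb them into the weights
$$h_{uv}=\mathbb I[uv\in E]+\frac{\sqrt{\deg(u)\deg(v)}}{s}\qquad(u\ne v).$$
These satisfy $h_{uv}\le2$, and their row sums satisfy $h_u\le2\Delta$. By Cauchy–Schwarz, $\sum_uh_u\le4N$, and the total weight inside any set $U$ is at most $(\rho+N/s)|U|\le2\rho|U|$. Repeatedly removing a vertex of least weighted degree therefore gives a labeling of $[s]$ with
$$\sum_{u:\,u<v}h_{uv}\le4\rho\quad\text{for every } v. \tag{5}$$

Define
$$V_x=\sum_{u<v}h_{uv}\phi_{x_ux_v},\qquad\bar V_x=\sum_uh_u\phi_{x_u},\qquad D=2t^2+16t\Delta\sqrt a+128N\sqrt b.$$
Note that $D^2\le C\Lambda_{\rm comp}\log^4d$. For $f\in\mathcal K$, apply Lemma A.2 with $w=h$ and $g(i,j)=\langle\phi_{ij},f\rangle$. With probability at least $1-d^2e^{-t}$,
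$$\langle V_x,f\rangle\le8\langle\bar V_x,f\rangle+2t^2\|f\|\le D\|f\|. \tag{6}$$

For $U\subseteq[s]$, put $S_U=\sum_{u\in U}\sigma_{x_u}$. Apply Lemma A.2 with weight one on the pairs in $U$ and with $g(i,j)=C_{ij}$, so that $g_1\le\sqrt a$ and $g_0=a$. With the same probability,
$$\mathbb E_0S_U^2\le|U|+72a|U|^2+12t^2 .$$
When $|U|<t$ we use the trivial bound $|U|^2$ instead. In both cases,
$$\theta\,\mathbb E_0S_U^2\le\varepsilon|U|/s,\qquad\text{where }\varepsilon:=72\,t\,\theta s(1+as). \tag{7}$$

Let $\mathcal U$ consist of $[s]$ and the neighborhoods of the vertices of $H$. Call $x$ **typical** if (6) holds for all $f\in\{\phi_{ij},\phi_i,\phi_*\}$ and (7) holds for all $U\in\mathcal U$. A random $x$ is typical with probability at least $1-d^4e^{-t}$.

Call a quantity **negligible** if it is at most $Ce^{-c/\varepsilon}$ for absolute constants $c,C$. We have $\varepsilon\le\theta d^3$, and (2) gives $\varepsilon\le72(\eta+8)\kappa/\log d$. Also $e^{-c/\varepsilon}\le C\varepsilon^2e^{-c/(2\varepsilon)}$. So for small $\kappa$, every negligible quantity below is at most $\theta^2d^{-10}$.

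Let $x$ be typical, and let $Q$ be the sum of $\sigma_{x_u}\sigma_{x_v}$ over any subset of $E$. The polynomial $S_{[s]}^2/2-Q$ has nonnegative coefficients. So (F1) gives $\mathbb E_0Q^k\le\mathbb E_0(S_{[s]}^2/2)^k$ for all $k$. Using $e^{|y|}\le2\cosh y$, (F3) and (7), we obtain
$$\mathbb E_0\exp\big(\theta|Q|/(2\varepsilon)\big)\le3. \tag{8}$$

By Jensen's inequality, $1\le\mathbb E_0e^{\theta Q_x}\le3^{2\varepsilon}$. Hence $L_x\in[1/2,2]$ unless $\theta|Q_x|>1/2$. That event is negligible under $\mathbb P_0$ by (8), and under $\mathbb P_x$ by Cauchy–Schwarz. Consequently, for $|q|\le M$,
$$\operatorname{Var}_xq\le2\operatorname{Var}_0q+\theta^2d^{-10}M^2,\qquad\operatorname{Var}_0q\le2\operatorname{Var}_xq+\theta^2d^{-10}M^2. \tag{9}$$

### A.3. The correlation of two likelihood ratios

**Lemma A.3.** *If $x$ and $y$ are typical, then*
$$0\le\langle L_x,L_y\rangle-1\le8\theta^2\big(1+\langle V_x,V_y\rangle\big).$$

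*Proof.* The lower bound is (F1). The normalizing constants are at least one, so it suffices to bound $\operatorname{Cov}_0(e^{\theta Q_x},e^{\theta Q_y})$. We split this covariance by conditioning on the edge set $\omega$ of (F4).

*Step 1: fine partitions.* Through $x$, the clusters of $\omega$ induce a partition $\pi_x$ of $[s]$. Call a partition $\pi$ *fine* if
$$\theta\sum_{c\in\pi}|U\cap c|^2\le\frac{|U|}{8s}\quad\text{for all } U\in\mathcal U .$$
Every refinement of a fine partition is fine. For $\pi=\pi_x$, the sum equals $\mathbb E_0[S_U^2\mid\omega]$. So Jensen's inequality, (F3) and (7) show that $\pi_x$ fails to be fine with probability at most $\sqrt2(s+1)e^{-1/(32\varepsilon)}$. This is negligible.

Given $\pi$, assign independent uniform signs to its blocks, and let $F(\pi)$ be the mean of $\exp(\theta\sum_{uv\in E}\sigma_u\sigma_v)$. Then $\mathbb E_0[e^{\theta Q_x}\mid\omega]=F(\pi_x)$. For fine $\pi$, the moment comparison used for (8) gives $1\le F(\pi)\le(7/8)^{-1/2}\le2$.

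For distinct blocks $c,c'$, let $A_{cc'}$ be $\theta$ times the number of edges of $H$ between them, and put $A_{cc}=0$. Let $h_{cc'}=\sum_{u\in c,v\in c'}h_{uv}$.

Suppose that $\pi$ is fine. Since $0\le A_{cc'}\le\theta|c||c'|$, we have $\|A\|\le1/8$. By the triangle inequality and the condition on neighborhoods, row $c$ of $A$ has Euclidean norm at most $\sum_{u\in c}\sqrt{\theta\deg(u)/(8s)}$. Therefore
$$(A+ARA)_{cc'}\le\theta h_{cc'}\qquad\text{whenever } c\ne c'\text{ and }\|R\|\le2. \tag{10}$$

*Step 2: the conditional covariance.* Suppose that $\pi_x$ and $\pi_y$ are fine. Let $A,h^x$ and $B,h^y$ be their matrices, indexed by the clusters of $\omega$ and padded with zeros. Join each pair of clusters by a red edge of weight $\tanh A_{cc'}$ and a blue edge of weight $\tanh B_{cc'}$.

We use the even-subgraph expansion, as Cao et al. (2018) do for the empty base. The identity $e^{k\sigma\sigma'}=(1+\sigma\sigma'\tanh k)\cosh k$ gives
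$$\frac{\mathbb E_0[e^{\theta Q_x+\theta Q_y}\mid\omega]}{F(\pi_x)F(\pi_y)}=\frac{\Xi}{\Xi_{\rm red}\,\Xi_{\rm blue}}.$$
Here $\Xi$ is the sum, over subgraphs with all degrees even, of the product of the edge weights. The sums $\Xi_{\rm red}$ and $\Xi_{\rm blue}$ use edges of one color only.

Split each even subgraph, in a fixed way, into edge-disjoint cycles without repeated vertices. Cycles of length two are allowed. The subgraph is determined by the union of its red cycles, the union of its blue cycles, and its set of two-colored cycles. So the ratio above is at most $e^{z_0}$, where $z_0$ is the total weight of all two-colored cycles.

A two-colored cycle contains a maximal red arc, and its ends $c,c'$ are distinct. The remaining arc begins and ends with a blue edge. The total weights of these two kinds of arcs are at most the $(c,c')$ entries of
$$A+A(I-A)^{-1}A\qquad\text{and}\qquad B+B(I-A-B)^{-1}B,$$
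respectively. By (10),
$$z_0\le z:=\theta^2\sum_{c<c'}h^x_{cc'}h^y_{cc'}=\theta^2\operatorname{Cov}_0(V_x,V_y\mid\omega).$$
The last identity holds for every $\omega$, so this conditional covariance is always nonnegative.

Fineness, the bound $h_{cc'}\le2|c||c'|$ and Cauchy–Schwarz give $z\le1$. So the conditional covariance of the two exponentials is at most $4(e^z-1)\le8z$. By (8) and Cauchy–Schwarz, the remaining $\omega$ contribute a negligible amount. Hence
$$\mathbb E\operatorname{Cov}_0(e^{\theta Q_x},e^{\theta Q_y}\mid\omega)\le8\theta^2\,\mathbb E\operatorname{Cov}_0(V_x,V_y\mid\omega)+\theta^2. \tag{11}$$

*Step 3: the covariance of the conditional means.* Let $W(\pi)$ be the total $h$-weight of the pairs that lie in a common block. Then $\mathbb E_0[V_x\mid\omega]$ equals $W(\pi_x)$ minus a constant. Let $\operatorname{dist}(\pi,\pi')$ be the total $h$-weight of the pairs that share a block in exactly one of $\pi$ and $\pi'$.

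Merging two blocks $c,c'$ multiplies $F$ by one plus their correlation in the Ising model with couplings $A$. If the partition is fine, this correlation lies in $[0,\theta h_{cc'}]$ by (F1), (F5) and (10). Any two fine partitions can be reached from their coarsest common refinement by merges that pass only through fine partitions. Thus
$$|F(\pi)-F(\pi')|\le2\theta\operatorname{dist}(\pi,\pi')\qquad\text{for fine }\pi,\pi'.$$

For an arbitrary partition, define
$$\tilde F(\pi)=2\wedge\min_{\pi'\text{ fine}}\big\{F(\pi')+2\theta\operatorname{dist}(\pi,\pi')\big\}.$$
This function is $2\theta$-Lipschitz and agrees with $F$ on fine partitions. By Step 1 and (8), the difference $F(\pi_x)-\tilde F(\pi_x)$ has negligible $L^2$ norm.

If $\pi'$ is coarser than $\pi$, then $\operatorname{dist}(\pi,\pi')=W(\pi')-W(\pi)$. Hence both $(2\theta W\pm\tilde F)(\pi_x)$ are increasing in $\omega$, and likewise for $y$. Following Newman (1980), we add the two FKG inequalities
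$$\operatorname{Cov}\big((2\theta W\pm\tilde F)(\pi_x),\ (2\theta W\mp\tilde F)(\pi_y)\big)\ge0 .$$
After replacing $\tilde F$ by $F$, this gives
$$\operatorname{Cov}\big(F(\pi_x),F(\pi_y)\big)\le4\theta^2\operatorname{Cov}\big(W(\pi_x),W(\pi_y)\big)+\theta^2. \tag{12}$$
The covariance on the right is nonnegative by (F4). Adding (11) and (12) and using the law of total covariance proves the lemma. □

### A.4. Completion of the proof

We use the average-correlation argument of Feldman et al. (2013). For typical $x$, (6) shows that $g(i,j)=\langle V_x,\phi_{ij}\rangle$ satisfies $g\le D$, $g_1\le D\sqrt a$ and $g_0\le D\sqrt b$. By Lemma A.2, a random $y$ therefore has $\langle V_x,V_y\rangle\le D^2$ with probability at least $1-d^2e^{-t}$. We always have $1+\langle V_x,V_y\rangle\le d^4$.

Fix a nonconstant query $q$. Let $\mathcal B$ be the set of typical $x$ with
$$\mathbb E_xq-\mathbb E_0q>6\theta D\sqrt{\operatorname{Var}_0q},$$
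and let $p$ be its probability. The left side equals $\langle q-\mathbb E_0q,L_x-1\rangle$. So Cauchy–Schwarz and Lemma A.3 give
$$36\theta^2D^2p^2\le\big\|\operatorname{avg}_x\mathbb I[x\in\mathcal B](L_x-1)\big\|^2\le16\theta^2D^2p^2+8\theta^2d^6e^{-t}p .$$
Thus $p\le d^6e^{-t}$. The same bound holds for $-q$.

For every other typical $x$, (9) gives
$$|\mathbb E_xq-\mathbb E_0q|\le6\theta D\sqrt{2\operatorname{Var}_xq}+6\theta^2DM .$$
For small $\kappa$ we have $n\theta^2D^2\le1/144$. Since $\ell\ge1$ and $D\ge1$, the right side is then at most the tolerance $\tau_q$ under $\mathbb P_x$.

Let the oracle answer $\mathbb E_0q$ whenever this is within the tolerance, and the true mean otherwise. Fix the algorithm's random bits, and consider the $T$ queries it makes under $\mathbb P_0$. The transcript under $\mathbb P_x$ is identical, except for a set of $x$ of probability at most $(d^4+2Td^6)e^{-t}\le1/d$. So the risk is at least $1-1/d$. □

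## B. Proof of Theorem 3.2

Let $\epsilon_1=\min\{\epsilon_0/4,(1-2\alpha)/2\}$ and $r=\lceil s^2d^{\epsilon_1}\rceil$. Then $s^{2+\epsilon_1}\le r\le d/2$. We turn a planted clique instance on $r$ vertices into $n$ samples.

*Step 1: Gaussian input.* We use the Gaussian rejection kernel of Brennan et al. (2018), which builds on Ma and Wu (2015). For $\beta=c/\sqrt{\log r}$, it maps a fair bit to $N(0,1)$ and the bit $1$ to $N(\beta,1)$. It runs in polynomial time and has total variation error $O(r^{-3})$.

Applying it to each pair, we may assume that the input is $Y\sim N(\beta\nu,I)$ in dimension $\binom r2$. Here $\nu=0$ under the null, and otherwise $\nu$ is the indicator vector of the clique edges.

*Step 2: placement.* Choose a uniform injection $z:[r]\to[d]$. Let $\Phi=(\phi_{z_uz_v})_{u<v}$, and let $K$ be its covariance matrix under $\mathbb P_0$. By Lemma A.1, with probability $1-o(1)$ we have $\sum_uC_{iz_u}\le4r\bar a+t$ for all $i$. Fix such a $z$.

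By (F1) and (F2), the entries of $K$ are nonnegative and its row sums are at most $(4r\bar a+t)^2$. Put
$$X(\sigma)=(\theta/\beta)\Phi(\sigma),\qquad\Gamma=\mathbb E_0XX^\top,\qquad\Sigma_k=I-k\Gamma .$$
The hypothesis of the theorem gives $n\|\Gamma\|\le1/2$ and $|X|\le d/\sqrt n$, where $|\cdot|$ is the Euclidean norm. In particular $\Sigma_k\succeq I/2$ for $k\le n$.

*Step 3: the sampler.* We use a discrete analogue of a Brownian bridge. Set $R_0=Y$. For $k=1,\dots,n$, put $w_k=\Sigma_{k-1}^{-1}R_{k-1}$, and draw $\sigma^k$ from the law proportional to
$$\mathbb P_0(\sigma)\big(1+[w_k^\top X(\sigma)]\big),$$
where $[\cdot]$ clips to $[-1/2,1/2]$. Then set $X_k=X(\sigma^k)$ and $R_k=R_{k-1}-X_k$. Let $\mathbb A$ be the law of $(Y,\sigma^1,\dots,\sigma^n)$.

While $|R_{k-1}|\le d^2$, no clipping occurs, and the normalizing constant is one because $\mathbb E_0X=0$. The conditional mean of $X_k$ is then $\Gamma w_k$. Since $\Gamma\Sigma_{k-1}^{-1}\succeq0$,
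$$\mathbb E\big[|R_k|^2\mid\text{past}\big]\le|R_{k-1}|^2+d^2/n .$$
Also $\mathbb E|Y|^2\le d^2$. By optional stopping, the event $\mathcal G=\{\max_k|R_k|\le d^2\}$ has $\mathbb A$-probability at least $1-2/d^2$.

*Step 4: correctness.* Define a second joint law $\mathbb B$. Draw the $\sigma^k$ independently from the law proportional to $\mathbb P_0\,e^{\beta\nu^\top X}$, and let $Y$ be $\sum_kX_k$ plus an independent $N(\beta\Sigma_n\nu,\Sigma_n)$ vector. Under $\mathbb B$, the samples have exactly the desired law. This is $\mathbb P_0$ if $\nu=0$, and otherwise it is $\mathbb P_x$, with $x$ the image of the clique under $z$.

Let $g_k$ be the density of $N(0,\Sigma_k)$. Both joint densities contain the factor $e^{\beta\nu^\top Y}$, which cancels. On $\mathcal G$, we get
$$\log\frac{d\mathbb B}{d\mathbb A}=n\Big(\frac{\beta^2}2\nu^\top\Gamma\nu-\log\mathbb E_0e^{\beta\nu^\top X}\Big)+\sum_{k=1}^n\log\frac{g_k(R_k)}{g_{k-1}(R_{k-1})(1+w_k^\top X_k)} .$$
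By Taylor expansion, the first term is $O(d^Cn^{-1/2})$, and the $k$th summand is
$$\tfrac12\operatorname{tr}\big[(w_kw_k^\top-\Sigma_{k-1}^{-1})(X_kX_k^\top-\Gamma)\big]+O(d^Cn^{-3/2}).$$
Here $C$ is an absolute constant.

While $|R_{k-1}|\le d^2$, the trace is $O(d^C/n)$. Its conditional mean under $\mathbb A$ is $O(d^Cn^{-3/2})$, because it has mean zero when $\sigma^k\sim\mathbb P_0$. Chebyshev's inequality for the stopped martingale now shows that $\log(d\mathbb B/d\mathbb A)=O(d^Cn^{-1/2})$ in $\mathbb A$-probability. If $C_0>2C$, it follows that
$$\operatorname{TV}(\mathbb A,\mathbb B)=\mathbb E_{\mathbb A}(1-d\mathbb B/d\mathbb A)_+\to0,$$
uniformly in $\nu$ and in the admissible $z$.

*Step 5: running time.* Every zero-field ferromagnet can be sampled in polynomial time to inverse-polynomial accuracy (Jerrum and Sinclair, 1993; Randall and Wilson, 1999). Each step of our sampler is rejection sampling from $\mathbb P_0$ with acceptance probability at least $1/3$.

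The moments of order at most four are stored in the circuit to inverse-polynomial precision. Given the earlier samples and $|Y|\le d^2$, the law of a step is Lipschitz in these moments and in $Y$, with a polynomial constant. So all approximations together cost $o(1)$ in total variation.

The location $x$ is uniform. A polynomial-time test with risk bounded away from one would therefore contradict the planted clique conjecture. □

## C. Proofs of Theorems 3.3 and 3.4

**Lemma C.1.** *Let $x$ be typical. Suppose that the list in (3) contains a polynomial $q$ with nonnegative coefficients such that $\|q-\hat q\|$ is negligible and, for a constant $c_0>0$,*
$$v:=\operatorname{Var}_0q\ge c_0\theta^2,\qquad\theta\operatorname{Cov}_0(Q_x,q)\ge v/2.$$
*If $nv\ge C\ell$, then the test rejects under $\mathbb P_x$ with probability at least $1-2\xi$.*

*Proof.* By (F1), every power of $Q_x$ has nonnegative covariance with $q$. Hence
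$$\mathbb E_xq-\mathbb E_0q=\frac{\operatorname{Cov}_0(e^{\theta Q_x},q)}{\mathbb E_0e^{\theta Q_x}}\ge\frac v4 .$$
By (8), $\|L_x\|$ is bounded, so clipping changes both means negligibly. Thus $\mathbb E_x\hat q-\mathbb E_0\hat q\ge v/8$.

Clipping does not increase variance. So by (9), the tolerances under $\mathbb P_0$ and $\mathbb P_x$ are both at most $\ell/n+\sqrt{6v\ell/n}$. For large $C$, this is less than $v/32$. Any answer within twice the tolerance of $\mathbb E_x\hat q$ then causes rejection. □

*Proof of Theorem 3.3.* The type I error is at most $2\xi$, and $\ell=O(\log d)$. Only $\theta Nm^2$ can be affected by clipping. Since $\theta Na\le\varepsilon$, (F3) shows that the effect is negligible.

It therefore suffices to show the following. With probability at least $1-\xi/2$ over $x$, some member of (4) satisfies the conditions of Lemma C.1 with $v\ge c\theta^2\Lambda_{\rm comp}$. Let $K=K(\delta,\xi)$ be a large constant.

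*Case 1: $N\sqrt b\ge K(1+\Delta\sqrt a)$.* Take $q=\theta Nm^2$, so that $v=\theta^2N^2b\ge\theta^2\Lambda_{\rm comp}/2$. The function $g(i,j)=\langle\phi_{ij},\phi_*\rangle$ vanishes on the diagonal and satisfies $0\le g\le\sqrt b$ and $g_1\le\sqrt{ab}$. Its average $\bar g$ over distinct pairs is at least $b$.

The sum $G=\sum_{uv\in E}g(x_u,x_v)$ has mean $N\bar g$. Separating disjoint, adjacent and equal pairs of edges gives
$$\mathbb EG^2\le(1+C/d)N^2\bar g^2+4N\Delta\,\bar g\sqrt{ab}+N\bar g\sqrt b .$$
So $\operatorname{Var}G/(\mathbb EG)^2\le C/d+4/K$. By Chebyshev's inequality, $G\ge Nb/2$ with the required probability. On that event, $\theta\operatorname{Cov}_0(Q_x,q)=\theta^2NG\ge v/2$.

*Case 2: Case 1 fails and $\Delta\sqrt a\ge K$.* Then $\Lambda_{\rm comp}\le CK^2a\Delta^2$. Write $a_i=\mathbb E_0\sigma_im\ge0$, so that $\|\phi_i\|^2=a-a_i^2$. For $i\ne j$, Cauchy–Schwarz and (1) give $(a_i+a_j)^2\le(4-2\delta)a$. Hence $\|\phi_i\|^2\ge\delta a/2$ for all but at most one site.

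Let $u$ have degree $\Delta$, and condition on $x_u=i$, where $i$ is not that exceptional site. Take $q=\theta\Delta\sigma_im$, so that $v=\theta^2\Delta^2\|\phi_i\|^2\ge c\theta^2\Lambda_{\rm comp}$.

The numbers $\langle\phi_{ij},\phi_i\rangle$ with $j\ne i$ lie in $[0,\|\phi_i\|]$, and their average is at least $\|\phi_i\|^2$. The neighbors of $u$ sample $\Delta$ of them without replacement. The variance of the resulting sum, divided by its squared mean, is at most $1/(\Delta\|\phi_i\|)\le\sqrt{2/\delta}/K$. So with the required probability, the sum is at least $\Delta\|\phi_i\|^2/2$. The other edges contribute nonnegative covariances, which gives $\theta\operatorname{Cov}_0(Q_x,q)\ge v/2$.

*Case 3: neither case holds.* Then $\Lambda_{\rm comp}\le CK^4$. Take $q=\theta\sigma_i\sigma_j$ for any planted edge $ij$. By (1) we have $v\ge\delta\theta^2$, and by (F1) we have $\theta\operatorname{Cov}_0(Q_x,q)\ge v$. □

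*Proof of Theorem 3.4.* We have $\Lambda_{\rm stat}\le\rho+\Lambda_{\rm comp}$. By Theorem 3.3, it remains to treat the case $n\theta^2\rho\ge C\log d$.

Choose $U$ such that $H[U]$ has $\rho|U|$ edges. Use the test (3) with the list
$$q_z=\theta\sum_{uv\in E(H[U])}\sigma_{z_u}\sigma_{z_v},\qquad z:U\to[d]\text{ injective}.$$
Then $\ell\le|U|\log d+\log(1/\xi)$.

For typical $x$, take $z=x|_U$. Clipping is negligible by (8). By (F1) and (1),
$$\theta\operatorname{Cov}_0(Q_x,q_z)\ge\operatorname{Var}_0q_z\ge\delta\theta^2\rho|U| .$$
So Lemma C.1 applies. □

## D. Proof of Theorem 3.5

Put $\lambda=8n\theta^2$. The hypothesis gives $\lambda(D^2+\rho t^2)\to0$.

Conditioning $x$ to be typical changes the mixture alternative by $o(1)$ in total variation. By Lemma A.3, the likelihood ratio of $n$ samples from the conditioned mixture has second moment at most
$$(1+o(1))\,e^\lambda\,\mathbb E\big[e^{\lambda\langle V_x,V_y\rangle};\ x,y\text{ typical}\big], \tag{13}$$
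where $x$ and $y$ are independent and uniform. It suffices to show that (13) is at most $1+o(1)$.

For typical $x$, let $g_x(i,j)=\langle V_x,\phi_{ij}\rangle\wedge2t^2$. The first inequality in (6) gives
$$\langle V_x,\phi_{ij}\rangle\le g_x(i,j)+8\langle\bar V_x,\phi_{ij}\rangle .$$
With $Y=\sum_{u<v}h_{uv}g_x(y_u,y_v)$, it follows that
$$\langle V_x,V_y\rangle\le\big(Y-4\langle V_x,\bar V_y\rangle\big)+4\langle V_x,\bar V_y\rangle+8\langle\bar V_x,V_y\rangle. \tag{14}$$

Fix a typical $x$, and reveal $y$ in the order of (5). The increments of $Y$ lie in $[0,8\rho t^2]$. Their conditional means add up to at most $2\langle V_x,\bar V_y\rangle$. Since $24\lambda\rho t^2\le1$, Lemma A.1 gives
$$\operatorname{avg}_y\exp\big(3\lambda(Y-4\langle V_x,\bar V_y\rangle)\big)\le1 .$$

Next consider $\langle V_x,\bar V_y\rangle=\sum_uh_u\langle V_x,\phi_{y_u}\rangle$. By (6), its increments are nonnegative and at most $2\Delta D\sqrt a\le D^2/8$. Their conditional means add up to at most $8ND\sqrt b\le D^2/16$. Since $3\lambda D^2\le1$, Lemma A.1 gives
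$$\operatorname{avg}_y\exp\big(24\lambda\langle V_x,\bar V_y\rangle\big)\le e^{3\lambda D^2}.$$
The same bound holds with $x$ and $y$ exchanged.

Finally, apply Hölder's inequality to the three terms of (14). The expectation in (13) is at most $e^{2\lambda D^2}=1+o(1)$. Hence the total variation distance between the null and the mixture tends to zero, and every test has risk at least $1-o(1)$. □
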